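# From Cubic Convergence to the Golden Ratio: The Generic Local Order of View-Wise Jacobi–Davidson for Multi-Set Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Jacobi–Davidson method of Teng and Zhang for canonical correlation analysis keeps one search space and one projector for each of two views, and its local convergence is cubic. We show that the same construction loses this rate for $t\ge3$ views. We consider exact corrections, no restarts, and a simple largest eigenvalue whose eigenvector involves every view. For almost every problem with sufficiently large views and almost every initial error direction, the error after $k$ steps is of exact order $\varepsilon^{p_k}$ as the initial error $\varepsilon$ tends to zero, where $p_k=p_{k-1}+p_{k-t}+p_{k-t-1}$. The resulting order of convergence is the golden ratio for three views and tends to one as $t$ grows. For three views, we prove a matching dimension-free upper bound for every sufficiently accurate start. For general $t$, the generic and guaranteed orders are both $1+(1+o(1))(\ln t)/t$.

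**Keywords:** multi-set canonical correlation analysis; Jacobi–Davidson; order of convergence; lower bounds; secant method

## 1. Introduction

Canonical correlation analysis (CCA) looks for strongly correlated linear features in two descriptions, or views, of the same samples. Multi-set CCA [1,2] does so for $t$ views. Given centered data matrices $S_i\in\mathbb R^{n_i\times d}$, put $C_{ij}=S_iS_j^T$ and suppose that each $C_{ii}$ is positive definite, after regularization if necessary. The leading weight vectors are the blocks of an eigenvector for the largest eigenvalue of

$$
Kz:=\begin{bmatrix}0&C_{12}&\cdots&C_{1t}\\ C_{21}&0&\cdots&C_{2t}\\ \vdots&&\ddots&\vdots\\ C_{t1}&C_{t2}&\cdots&0\end{bmatrix}z=\lambda Mz,\qquad M=\operatorname{diag}(C_{11},\dots,C_{tt}).\tag{1}
$$

For $t=2$, Teng and Zhang [3] adapted the Jacobi–Davidson method [4] to (1), following Hochstenbach's method for singular values [5]. Each view has its own search space, and the correction in each view is orthogonal to the current weight vector of that view. Their Theorem 3 shows that an exact correction turns an error $O(\varepsilon)$ into $O(\varepsilon^3)$. They close by proposing the development of Jacobi–Davidson methods for (1) with more views.

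Both ingredients of their algorithm make sense for any $t$. We call this direct extension the *view-wise* method. It is not stated in [3], and no rate is claimed for it there. Its correction equation removes $t$ directions, whereas the standard equation removes one.

Additional projections have been studied in other settings. Genseberger and Sleijpen [6] project against the entire search space, and Huang [7] projects against further approximate eigenvectors. In [3,5], the additional direction approximates the eigenvector for $-\lambda$. For $t\ge3$, however, the additional directions generally approach a subspace that is not invariant. We know of no earlier determination of the convergence order in this situation.

We study the unrestarted method with exact corrections, assuming that the largest eigenvalue is simple and that no block of its eigenvector vanishes. Our results for $t\ge3$ are as follows.

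- **Lower bound (Theorem 1).** For almost every problem with large enough views and almost every initial error direction, we find the exact exponent of the $k$-step error as the initial error tends to zero. The first $t-1$ steps gain only a constant factor. The exponents then grow like $\rho_t^k$, where $\rho_t^{t+1}=\rho_t^t+\rho_t+1$. In particular, $\rho_3=(1+\sqrt5)/2$.
- **Upper bound (Theorem 2).** Every sufficiently accurate start gives superlinear convergence, with constants independent of the dimensions. For three views the exponents are Fibonacci numbers, and each is best possible. For large $t$, the guaranteed order minus one is asymptotic to $\rho_t-1$.

The mechanism is that Rayleigh–Ritz extraction implicitly performs a secant iteration on the $t-1$ relative weights of the views. The closest classical analogue is Wolfe's secant method [8], whose usual analysis assumes that the iterates stay uniformly in general position [9, Chapter 11]. Our upper bound needs no such assumption. It uses a determinant potential, a device familiar from quasi-Newton theory [10] and online regression [11].

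Section 2 fixes the notation. Section 3 describes the algorithm and states the results. Section 4 gives examples, and Section 5 concludes. The longer proofs are in Appendix A.

## 2. Preliminaries

Put $n=\sum_i n_i$ and $q=t-1$. A *$t$-view pencil* is a pair of real symmetric matrices $(K,M)$ in which $K$ has zero diagonal blocks and $M$ is block diagonal and positive definite. "Almost every" refers to Lebesgue measure on the free entries. Given enough samples, every pencil in the open set $K+M\succ0$ arises from data.

Let $\lambda=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues. Let $E_i$ be the coordinate projector onto view $i$, and put $D_\gamma=\sum_i\gamma_iE_i$ for $\gamma\in\mathbb R^t$.

**Assumption 1.** The eigenvalue $\lambda$ is simple, and its eigenvector $z$, with $z^TMz=1$, satisfies $E_iz\ne0$ for all $i$.

This assumption holds throughout. Define

$$
\kappa=\frac{\lambda-\lambda_n}{\lambda-\lambda_2},\qquad \chi=\frac{\kappa-1}{\kappa+1},\qquad \omega=\min_i\|E_iz\|_M .
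$$

Except in Appendix A.2, the constants $C$ and those implied by $O(\cdot)$ depend only on $t,\kappa,\omega$.

The algorithm commutes with invertible block diagonal changes of variables and with positive scalings of $K$. In its analysis we may therefore take $M=I$ and $\lambda-\lambda_2=1$. Write $|\cdot|$ for the Euclidean norm, and set

$$
H=\lambda I-K,\qquad R=H^\dagger,\qquad \mathcal X=z^\perp .
$$

On $\mathcal X$ we use the inner product $\langle x,y\rangle=x^THy$ and its norm $\|\cdot\|$. Thus $|x|\le\|x\|\le\sqrt\kappa\,|x|$.

The changes of relative view weights are described by

$$
\mathcal S=\{\gamma\in\mathbb R^t:z^TD_\gamma z=0\},\qquad \mathcal N=\{RD_\gamma z:\gamma\in\mathcal S\}.
$$

We have $\mathbb R^t=\mathcal S\oplus\operatorname{span}\{\mathbf 1\}$. For $\gamma\in\mathcal S$, we also have $\omega|\gamma|/\sqrt\kappa\le\|RD_\gamma z\|\le|\gamma|$. Hence $\dim\mathcal N=q$, and

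$$
\beta(RD_\gamma z,x)=RD_\gamma x\qquad(\gamma\in\mathcal S)
$$

defines a bounded bilinear map $\beta:\mathcal N\times\mathcal X\to\mathcal X$. Let $P$ be the $\langle\cdot,\cdot\rangle$-orthogonal projector onto $\mathcal N$.

Finally, put $p_0=m_0=1$ and $p_j=m_j=0$ for $j<0$, and define

$$
p_k=p_{k-1}+p_{k-t}+p_{k-t-1},\qquad m_k=m_{k-1}+m_{k-t}\qquad(k\ge1).\tag{2}
$$

Let $\rho_t,\tau_t>1$ be the positive roots of

$$
\rho^{t+1}=\rho^t+\rho+1,\qquad \tau^t=\tau^{t-1}+1.\tag{3}
$$

For $k>t$, each of $p_k/\rho_t^k$ and $m_k/\tau_t^k$ is a convex combination of its earlier values. Both sequences therefore stay between positive constants. Taking logarithms in $\rho^t(\rho-1)=\rho+1$ and $\tau^{t-1}(\tau-1)=1$ shows that both roots equal $1+(1+o(1))(\ln t)/t$ as $t\to\infty$.

## 3. The Main Results

### 3.1. Subspace Extraction

The search spaces $\mathcal U_0\subseteq\mathcal U_1\subseteq\cdots$ are direct sums of one subspace from each view. Let $(\theta_k,u_k)$ be the largest Ritz pair on $\mathcal U_k$. For the analysis, scale $u_k$ so that

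$$
u_k=z+e_k,\quad e_k\in\mathcal X,\qquad\text{and put}\quad \varepsilon_k=\|e_k\|,\quad \delta_k=\lambda-\theta_k .
$$

The error $\varepsilon_k$ lies between $\tan\angle_M(z,u_k)$ and $\sqrt\kappa\tan\angle_M(z,u_k)$.

Suppose that $\varepsilon_0$ is small. The numbers $\delta_k$ do not increase, so $\theta_k>\lambda_2$. Thus $\theta_k$ is a simple Ritz value and the scaling above is possible. From $\delta_k=\varepsilon_k^2/(1+|e_k|^2)$ we get

$$
\delta_k\le\varepsilon_k^2,\qquad \varepsilon_i\le2\varepsilon_k\quad(i\ge k).
$$

Let $\mathcal D_k=\mathcal U_k\cap\mathcal X$. Let $Q_k$ be the $\langle\cdot,\cdot\rangle$-orthogonal projector onto the orthogonal complement of $\mathcal D_k$ in $\mathcal X$, and put $\bar e_k=Q_ke_k$. The Galerkin condition gives $\langle e_k,x\rangle=\delta_ke_k^Tx$ for $x\in\mathcal D_k$. Also, if $f\in\mathcal X$ and $z+f\in\mathcal U_k$, then $f-e_k\in\mathcal D_k$. These observations prove the following lemma.

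**Lemma 1.** *If $\varepsilon_0$ is sufficiently small, then $\bar e_k=e_k+O(\varepsilon_k^3)$. Moreover, $Q_kf=\bar e_k$ whenever $f\in\mathcal X$ and $z+f\in\mathcal U_k$.*

In particular, no other extraction from $\mathcal U_k$ can improve the error by more than a factor $1-O(\varepsilon_k^2)$.

### 3.2. Correction Equation

In the original coordinates, let $u_{k,i}$ be block $i$ of $u_k$, and put

$$
\Pi_k=\operatorname{diag}\Big(I-\frac{u_{k,i}u_{k,i}^TC_{ii}}{u_{k,i}^TC_{ii}u_{k,i}}\Big)_{i=1}^t .
$$

The view-wise correction equation is

$$
\Pi_k^T(K-\theta_kM)\Pi_ks_k=-(K-\theta_kM)u_k,\qquad \Pi_ks_k=s_k.\tag{4}
$$

For $t=2$, this is Equation (22) of [3].

**Algorithm 1 (view-wise Jacobi–Davidson).** Given a starting vector $u$, set $\mathcal U_0=\operatorname{span}\{E_1u,\dots,E_tu\}$. For $k=0,1,\dots$:

1. Compute the largest Ritz pair $(\theta_k,u_k)$ of $(K,M)$ on $\mathcal U_k$.
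2. Solve (4) exactly.
3. Set $\mathcal U_{k+1}=\mathcal U_k+\operatorname{span}\{E_1s_k,\dots,E_ts_k\}$.

The next lemma describes one step. Its proof is in Appendix A.1.

**Lemma 2.** *If $\varepsilon_0$ is sufficiently small in terms of $t,\kappa,\omega$, then (4) has a unique solution for every $k$. A multiple of $u_k+s_k$ equals $z+f_k$, where $f_k=c_k+g_k\in\mathcal X$, $c_k\in\mathcal N$, and*

$$
c_k=Pe_k+O(\varepsilon_k^2),\qquad g_k=\beta(c_k,e_k)+O(\|c_k\|\varepsilon_k^2+\varepsilon_k^3).\tag{5}
$$

*Furthermore,*

$$
\|Q_kP\|\le\chi+O(\varepsilon_k),\qquad \varepsilon_{k+1}\le(\chi^2+O(\varepsilon_k))\,\varepsilon_k.\tag{6}
$$

Together, the lemmas give the identity on which both theorems rest:

$$
\bar e_k=Q_k(c_j+g_j)\qquad(0\le j<k).\tag{7}
$$

The terms $c_j$ lie in one fixed space of dimension $t-1$. An affine combination of $t$ instances of (7) can cancel them, leaving only the smaller terms $g_j$. This is the secant mechanism mentioned in the introduction.

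For $t=2$, the vector $(E_1-E_2)z$ is an eigenvector for $-\lambda$ and spans $\mathcal N$. It lies within $O(\varepsilon_k)$ of $\mathcal D_k$, so $\|Q_kP\|=O(\varepsilon_k)$. Then (5) and (7) give $\varepsilon_{k+1}=O(\varepsilon_k^3)$, in agreement with [3].

### 3.3. Convergence

Our main result gives the exact exponents for three or more views. It is proved in Appendix A.2.

**Theorem 1.** *Let $t\ge3$, $N\ge t$, and $n_i\ge N+2$ for all $i$. For almost every $t$-view pencil satisfying Assumption 1 and almost every $w\in\mathbb R^n$, there are $A_0,\dots,A_N>0$ such that Algorithm 1, started from $z+\varepsilon w$, satisfies*

$$
\varepsilon_k=(A_k+o(1))\,\varepsilon^{p_k}\qquad(0\le k\le N)\tag{8}
$$

*as $\varepsilon\downarrow0$.*

We call $\lim_k p_k^{1/k}=\rho_t$ the *generic local order*. Some dimension restriction is necessary, because the error vanishes once the search spaces fill the views.

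The next theorem needs neither genericity nor a dimension restriction. It is proved in Appendix A.3. Let $F_0=0$, $F_1=1,\dots$ be the Fibonacci numbers.

**Theorem 2.** *Let $t\ge3$ and let Assumption 1 hold. There are $\varepsilon_*,C>0$, depending only on $t,\kappa,\omega$, such that every run of Algorithm 1 with $\varepsilon_0\le\varepsilon_*$ satisfies*

$$
\varepsilon_k\le(C\varepsilon_0)^{m_k}\qquad(k\ge0).\tag{9}
$$

*If $t=3$, it also satisfies*

$$
\varepsilon_k^2\le\varepsilon_k\varepsilon_{k-2}\le(C\varepsilon_0)^{F_{k+1}}\qquad(k\ge2).\tag{10}
$$

For $t=3$, the recurrence (2) gives

$$
\sum_{k\ge0}p_kx^k=\frac1{1-x-x^3-x^4}=\frac1{(1+x^2)(1-x-x^2)}.
$$

Hence $p_k+p_{k-2}=F_{k+1}$, and the two theorems match.

**Corollary 1.** *For three views and every $k\ge2$, the exponent $F_{k+1}$ in the bound (10) on $\varepsilon_k\varepsilon_{k-2}$ cannot be increased. This remains true if the constants may depend on $k$ and on the pencil. The guaranteed and generic local orders both equal $(1+\sqrt5)/2$.*

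**Remark 1.** A better shift does not remove the loss. The proof of Lemma 2 is unchanged if $\theta_k$ on the left of (4) is replaced by any shift within $O(\varepsilon_k^2)$ of $\lambda$. Both theorems therefore hold even with the exact shift $\lambda$.

**Remark 2.** The loss comes from the view-wise projectors. If $\Pi_k$ is replaced by the standard projector against the single vector $u_k$, then $\gamma=0$ in (A1) below, and $f_k=O(\varepsilon_k^3)$. This recovers the classical cubic rate [4] while keeping the view-wise search spaces.

## 4. Examples

**Example 1.** The failure of the one-step cubic estimate can be checked by hand. Take $(n_1,n_2,n_3)=(1,1,3)$, $M=I$, and

$$
K=\frac14\begin{bmatrix}0&1&1&1&0\\1&0&1&-1&0\\1&1&0&0&0\\1&-1&0&0&0\\0&0&0&0&0\end{bmatrix}.
$$

The eigenvalues are $0,\pm\frac14,\pm\frac12$, so $K+M$ is a positive definite covariance matrix. Here $z=(1,1,1,0,0)^T/\sqrt3$, and normalizing the gap gives $H=2I-4K$.

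Write $[a,b,c]=(a,-a,0,b,c)^T$. Then

$$
\|[a,b,c]\|^2=6a^2-4ab+2b^2+2c^2 .
$$

The remaining direction $(1,1,-2,0,0)^T$ of $\mathcal X$ is an eigenvector and decouples.

Start from $z+\varepsilon[0,1,1]$. By Lemma 1, $e_0/\varepsilon\to[\frac13,1,1]$, whose squared norm is $10/3$. Its projection onto $\mathcal N$ is $[\frac13,\frac13,0]$. The first correction therefore adds the limiting direction $[0,\frac23,1]$. Minimizing over the enlarged space gives

$$
\frac{\varepsilon_1^2}{\varepsilon^2}\longrightarrow\min_\alpha\Big\{\frac43\Big(1-\frac{2\alpha}3\Big)^2+2(1-\alpha)^2\Big\}=\frac4{35}.
$$

Thus $\varepsilon_1/\varepsilon_0\to\sqrt{6/175}\approx0.185$.

**Example 2.** Table 1 compares the two-view guarantee with the exponents of Theorem 1, computed from (2) and (3).

**Table 1.** Exponent of $\varepsilon$ in the error after $k$ steps.

| Views | $k=1$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | Order |
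|---|---|---|---|---|---|---|---|---|---|
| 2 (guaranteed) | 3 | 9 | 27 | 81 | 243 | 729 | 2187 | 6561 | 3 |
| 3 (generic) | 1 | 1 | 2 | 4 | 6 | 9 | 15 | 25 | 1.618 |
| 4 (generic) | 1 | 1 | 1 | 2 | 4 | 6 | 8 | 11 | 1.497 |
| 5 (generic) | 1 | 1 | 1 | 1 | 2 | 4 | 6 | 8 | 1.420 |

## 5. Conclusions

The cubic convergence theorem of [3] does not carry over to the view-wise method with three or more views. Under Assumption 1, with exact corrections and no restarts, the generic local order is $\rho_t$. Neither a different extraction from the same spaces nor the exact shift improves it. A multi-set solver can retain cubic convergence by splitting the search space by views while using a single projector in the correction equation.

For three views, the upper and lower bounds agree in every exponent of (10). For a fixed $t\ge4$, the guaranteed order $\tau_t$ is smaller than $\rho_t$. We have not determined whether exceptional problems or starts can have an order below $\rho_t$.

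## Appendix A

### Appendix A.1

**Proof of Lemma 2.** We omit the index $k$ where possible. Put $\mathcal W=\operatorname{span}\{E_iu\}_{i=1}^t$, so that $\Pi$ is the Euclidean projector onto $\mathcal W^\perp$.

If $s^Tu=0$, then $z^Ts=-e^Ts$, and so

$$
s^T(H-\delta I)s\ge(1-2\varepsilon_k^2)|s|^2 .
$$

The residual lies in $\mathcal W^\perp$ and has size $O(\varepsilon_k)$. Hence (4) has a unique solution, with $s=O(\varepsilon_k)$ and $z^Ts=O(\varepsilon_k^2)$. Define $f\in\mathcal X$ by $z+f=(u+s)/(1+z^Ts)$. Then $f-e=s+O(\varepsilon_k^2)$.

Equation (4) says that $(H-\delta I)(u+s)\in\mathcal W$. Thus

$$
(H-\delta I)(z+f)=D_\gamma u+\alpha u\tag{A1}
$$

for some $\gamma\in\mathcal S$ and $\alpha\in\mathbb R$. Multiplication by $z^T$ gives $\alpha=-\delta-z^TD_\gamma e$. Multiplication by $R$ gives

$$
f=RD_\gamma z+RD_\gamma e+\alpha Re+\delta Rf .
$$

With $c=RD_\gamma z$, this proves the formula for $g$ in (5). Since $|E_iu|\ge\omega/2$, (A1) also gives $\gamma=O(\varepsilon_k)$. Hence $g=O(\varepsilon_k^2)$.

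For $\gamma'\in\mathcal S$, the relation $s^TD_{\gamma'}u=0$ yields

$$
\langle f-e,RD_{\gamma'}z\rangle=(f-e)^TD_{\gamma'}z=-s^TD_{\gamma'}e+O(\varepsilon_k^2|\gamma'|)=O(\varepsilon_k^2|\gamma'|).
$$

Thus $Pf=Pe+O(\varepsilon_k^2)$, which proves the formula for $c$.

For (6), take $0\ne\gamma'\in\mathcal S$ and put $b=D_{\gamma'}z$. The spectrum of $H$ on $\mathcal X$ lies in $[1,\kappa]$, so the Kantorovich inequality [12] gives

$$
\frac{\langle Rb,b\rangle^2}{\|Rb\|^2\|b\|^2}=\frac{|b|^4}{(b^TRb)(b^THb)}\ge\frac{4\kappa}{(\kappa+1)^2}=1-\chi^2 .
$$

The space $\mathcal D_k$ contains $D_{\gamma'}u-(z^TD_{\gamma'}u)u=b+O(\varepsilon_k|\gamma'|)$. Therefore $\|Q_kP\|\le\chi+O(\varepsilon_k)$.

Finally, Lemma 1 and (5) give $\bar e_{k+1}=Q_{k+1}PQ_ke_k+O(\varepsilon_k^2)$. Since $\|Q_{k+1}P\|\le\|Q_kP\|=\|PQ_k\|$, the second estimate in (6) follows. $\square$

### Appendix A.2

**Proof of Theorem 1.** We derive a recursion for the leading coefficients of the errors. We then show that it is nondegenerate in a limiting model, for an actual pencil, and finally for almost every pencil.

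Put $r_k=p_k+p_{k-t}$. By (2),

$$
r_0=\dots=r_q=1<r_t<r_{t+1}<\cdots,\qquad r_k<2p_k .
$$

For $k\ge1$, we also have

$$
p_k=r_{k-1}+p_{k-t},\qquad 2p_k=r_k+r_{k-1}.\tag{A2}
$$

For $k\ge t$, let $\mathcal I_k=\{k-t,\dots,k-1\}$ and

$$
\mathcal J_k=\{j\in\mathcal I_k:p_j=p_{k-t}\},\qquad \mathcal L_k=\{j\in\mathcal I_k:r_j=r_{k-1}\}.
$$

Thus $\mathcal L_t=\mathcal I_t$, and $\mathcal L_k=\{k-1\}$ for $k>t$. A statement in square brackets denotes $1$ if it is true and $0$ otherwise.

**Step 1. The coefficient recursion.** For $\gamma\in\mathcal S$, define $Y_\gamma:\mathcal X\to\mathcal X$ by $Y_\gamma x=D_\gamma x-(z^TD_\gamma x)z$. Put $\hat w=w-(z^Tw)z$ and $\hat{\mathcal D}_0=\{D_\gamma z:\gamma\in\mathcal S\}$. Let $\hat Q_k$ project $\mathcal X$ orthogonally onto the orthogonal complement of $\hat{\mathcal D}_k$, with respect to $\langle\cdot,\cdot\rangle$.

For $k<t$, set

$$
x_k=\hat Q_k\hat w,\qquad y_k=Px_k .
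$$

For $k\ge t$, first solve the $t\times t$ system

$$
\sum_{j\in\mathcal I_k}a_j^{(k)}y_j=0,\qquad\sum_{j\in\mathcal L_k}a_j^{(k)}=1,\tag{A3}
$$

and set

$$
x_k=\hat Q_k\sum_{j\in\mathcal J_k}a_j^{(k)}\beta(y_j,x_j).\tag{A4}
$$

Then determine $y_k\in\mathcal N$ and $\zeta\in\mathbb R$ from the transposed system

$$
\langle y_k,y_j\rangle-\zeta\,[j\in\mathcal L_k]=-[j\in\mathcal J_k]\,\langle x_k,\beta(y_j,x_j)\rangle\qquad(j\in\mathcal I_k).\tag{A5}
$$

For every $k$, set

$$
\hat{\mathcal D}_{k+1}=\hat{\mathcal D}_k+\operatorname{span}\{(I-P)x_k,\ Y_\gamma(I-P)x_k:\gamma\in\mathcal S\}.
$$

Call the data $(\langle\cdot,\cdot\rangle,\mathcal N,\beta,Y,\hat{\mathcal D}_0,\hat w)$ *regular* if

- $\dim\hat{\mathcal D}_{k+1}=\dim\hat{\mathcal D}_k+t$ for $0\le k\le N$, and
- the system (A3) is nonsingular for $t\le k\le N$.

The first condition implies $x_k\ne0$. Both are full-rank conditions, so regularity is an open property of the data.

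Regularity is unchanged by positive rescalings of the inner product or of $Y$. The same holds for $\beta$: by induction and (A2), replacing $\beta$ by $\alpha\beta$ multiplies $x_k$ by $\alpha^{p_k-1}$ and $y_k$ by $\alpha^{r_k-1}$.

**Step 2. Regularity implies (8).** The starting vector gives $\delta_0=O(\varepsilon^2)$, so Lemmas 1 and 2 apply. We prove by induction for $k\le N$ that

$$
\mathcal U_k\to\operatorname{span}\{z\}\oplus\hat{\mathcal D}_k,\qquad \varepsilon^{-p_k}e_k\to x_k,\qquad\varepsilon^{-r_k}c_k\to y_k.\tag{A6}
$$

The first limit implies $Q_k\to\hat Q_k$. It is clear for $k=0$. If (A6) holds at $k$, then (5) gives $\varepsilon^{-p_k}(e_k-f_k)\to(I-P)x_k$. The space $\mathcal U_{k+1}$ is obtained from $\mathcal U_k$ by adding the $t$ vectors $E_i(e_k-f_k)$. The first regularity condition therefore gives the first limit at $k+1$.

For $k<t$, Lemma 1 applied to the starting vector gives $\bar e_k=\varepsilon Q_k\hat w+O(\varepsilon^2)$. The other two limits follow from Lemma 1 and (5).

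Now let $k\ge t$. For $j<k$, the induction hypothesis, (5), and $r_j<2p_j$ give

$$
g_j=\varepsilon^{p_j+r_j}\big(\beta(y_j,x_j)+o(1)\big).\tag{A7}
$$

Consider the system

$$
\sum_{j\in\mathcal I_k}a_j(\varepsilon)\,\varepsilon^{-r_j}c_j=0,\qquad\sum_{j\in\mathcal I_k}a_j(\varepsilon)\,\varepsilon^{r_{k-1}-r_j}=1.
$$

It converges to (A3), so $a_j(\varepsilon)\to a_j^{(k)}$. Multiply (7) by $a_j(\varepsilon)\varepsilon^{r_{k-1}-r_j}$ and sum over $\mathcal I_k$. The terms $c_j$ cancel, and

$$
\bar e_k=Q_k\sum_{j\in\mathcal I_k}a_j(\varepsilon)\,\varepsilon^{r_{k-1}+p_j}\big(\beta(y_j,x_j)+o(1)\big)=\varepsilon^{p_k}(x_k+o(1)).
$$

With Lemma 1, this proves the second limit.

Taking the inner product of (7) with $\bar e_k$ gives $\langle P\bar e_k,c_j\rangle-\|\bar e_k\|^2=-\langle\bar e_k,g_j\rangle$. Divide by $\varepsilon^{r_k+r_j}$ and use (A2) and (A7):

$$
\Big\langle\frac{P\bar e_k}{\varepsilon^{r_k}},\frac{c_j}{\varepsilon^{r_j}}\Big\rangle-\varepsilon^{r_{k-1}-r_j}\frac{\|\bar e_k\|^2}{\varepsilon^{2p_k}}=-\varepsilon^{p_j-p_{k-t}}\big(\langle x_k,\beta(y_j,x_j)\rangle+o(1)\big).
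$$

For $j\in\mathcal I_k$, these are linear equations in $\varepsilon^{-r_k}P\bar e_k$ and $\varepsilon^{-2p_k}\|\bar e_k\|^2$. They converge to the nonsingular system (A5), so $\varepsilon^{-r_k}P\bar e_k\to y_k$. Since $c_k=P\bar e_k+O(\varepsilon^{2p_k})$, the third limit follows.

Thus (8) holds with $A_k=\|x_k\|>0$.

**Step 3. A regular model.** Let $v_*,v_0,\dots,v_N$ be an orthonormal basis of $\mathbb R^{N+2}$. Put $V_k=\operatorname{span}\{v_0,\dots,v_{k-1}\}$ and $V=V_{N+1}$, and take $\mathcal S=\mathbf 1^\perp$. On $V$, define

$$
T=\frac15\sum_{j=0}^{q-1}(v_j+v_{j+1})(v_j+v_{j+1})^T .
$$

This matrix is positive semidefinite and tridiagonal, has rank $q$, and has norm less than one. We can therefore choose $G:\mathbb R^t\to V$ with

$$
G\mathbf 1=0,\qquad GG^T=\frac qt\,T(I-T)^{-1}.
$$

The Neumann series shows that $(I-T)^{-1}v_0=\sum_{j=0}^qw_jv_j$ with all $w_j>0$.

The model space is the orthogonal product $V\times(\mathcal S\otimes\mathbb R^{N+2})$. The first factor is Euclidean. The second may carry any inner product for which $\|\gamma\otimes v_*\|^2=(t/q)|\gamma|^2$ for $\gamma\in\mathcal S$. We identify $x\in V$ with $(x,0)$. For $\gamma\in\mathcal S$, put $\psi(\gamma)=(G\gamma,\frac qt\gamma\otimes v_*)$, and define

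$$
\begin{gathered}
\mathcal N=\psi(\mathcal S),\qquad\hat{\mathcal D}_0=\{0\}\times(\mathcal S\otimes v_*),\qquad\hat w=\sum_{j=0}^qw_jv_j,\\
Y_\gamma(x,\xi)=(0,\gamma\otimes x),\qquad\beta\big(\psi(\gamma),(x,\xi)\big)=\big((\varphi^T\gamma)Bx,0\big).
\end{gathered}\tag{A8}
$$

The vector $\varphi\in\mathbb R^t$ and the symmetric operator $B$ on $V$ will be chosen below.

Since $G(G^TG+\frac qtI)^{-1}G^T=T$, we have $Px\in Tx+\hat{\mathcal D}_0$ for $x\in V$. We will arrange that

$$
x_k=\sum_{j=k}^qw_jv_j\quad(k<t),\qquad x_k=v_k\quad(t\le k\le N),\tag{A9}
$$

$$
\hat{\mathcal D}_k=V_k\times\big(\mathcal S\otimes(\mathbb Rv_*+V_k)\big).\tag{A10}
$$

For the vectors in (A9), $(I-T)x_k$ belongs to $V_{k+1}\setminus V_k$. This is immediate for $k=0$ and for $k\ge t$. For $1\le k\le q$, it follows from

$$
(I-T)x_k=v_0-(I-T)\sum_{j<k}w_jv_j,
$$

whose $v_k$-coefficient is $w_{k-1}/5$. Hence (A9) and (A10) at $k$ give (A10) at $k+1$, and with it the first regularity condition. For $k<t$, (A10) in turn gives (A9), so both hold for these indices whatever $B$ and $\varphi$ are.

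*Choice of the $y_k$.* The vectors $y_0,\dots,y_q$ are now fixed. For $k\ge t$, prescribe $y_k\in\mathcal N$ by

$$
\langle y_k,y_j\rangle=[j\in\mathcal L_k]\qquad(k-q\le j\le k-1).\tag{A11}
$$

To justify this definition, we show inductively that $y_{k-q+1},\dots,y_k$ is a basis of $\mathcal N$ for every $k\ge q$.

Put $d_j=y_j-y_{j+1}$ for $j<q$, and $d_j=y_j$ for $j\ge q$. For $i,j\le q$, we have $d_j=w_jPv_j$ and $\langle d_i,d_j\rangle=w_iw_j\,v_i^TTv_j$. Together with (A11), this gives

$$
\langle d_i,d_{i-1}\rangle\ne0,\qquad\langle d_i,d_j\rangle=0\quad(2\le i-j\le q).
$$

The matrix $(\langle d_i,d_{j-1}\rangle)_{i,j=k-q+1}^k$ is therefore triangular and nonsingular. So $d_{k-q+1},\dots,d_k$ is a basis. These vectors have the same span as $y_{k-q+1},\dots,y_k$, which proves the claim.

The case $k=q$ also shows that $d_0,\dots,d_{q-1}$ are independent. Thus $y_0,\dots,y_q$ are affinely independent, and (A3) is nonsingular for $k=t$. For $k>t$, it is nonsingular because $y_{k-t},\dots,y_{k-2}$ is a basis. In both cases $a_{k-t}^{(k)}\ne0$, because $y_{k-q},\dots,y_{k-1}$ is a basis.

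*Choice of $\varphi$ and $B$.* Write $y_j=\psi(\gamma^{(j)})$. Each $y_j$ is nonzero, so we can choose $\varphi$ with $\varphi^T\gamma^{(j)}\ne0$ for all $j\le N$.

Fix $l$ with $t\le l\le N$. Put $\nu_{jl}=0$ for $l-t<j<l$. For $k=l,l-1,\dots,t$, determine $\nu_{k-t,l}$ from

$$
\sum_{j\in\mathcal J_k}a_j^{(k)}\nu_{jl}=[k=l].\tag{A12}
$$

This is possible because $a_{k-t}^{(k)}\ne0$. The vectors $x_0,\dots,x_{l-1}$ in (A9) form a basis of $V_l$. The equations

$$
(\varphi^T\gamma^{(j)})\,v_l^TBx_j=\nu_{jl}\qquad(0\le j<l)
$$

therefore prescribe the part of row $l$ of $B$ to the left of the diagonal. Do this for each $l$, complete $B$ symmetrically, and set all remaining entries to zero.

We check by induction on $k\ge t$ that the recursion produces the prescribed vectors. By (A10) and (A12), formula (A4) gives $x_k=v_k$. By (A11), the equations (A5) with $j>k-t$ hold with $\zeta=1$. The sum of all the equations (A5), weighted by $a_j^{(k)}$, reads $-1=-1$. Since $a_{k-t}^{(k)}\ne0$, the remaining equation holds too. The model is regular.

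**Step 4. Realization by pencils.** For general $M$, the definitions above read as follows: $H=\lambda M-K$, the space $\mathcal X$ is the $M$-orthogonal complement of $z$, and $\mathcal S=\{\gamma:z^TMD_\gamma z=0\}$. The vector $Rb\in\mathcal X$ is determined by $\langle Rb,x\rangle=b^TMx$ for $x\in\mathcal X$. By the scaling invariance in Step 1, neither $z$ nor the gap needs to be normalized.

Let $\Omega=I_t-\mathbf 1\mathbf 1^T/t$, with columns $\pi_i$. Since $t\ge3$, we can define

$$
L_i=\frac t{t-2}\Big(\pi_i\pi_i^T-\frac{\Omega}{tq}\Big).
$$

Direct calculation gives

$$
L_i\mathbf 1=0,\qquad(L_i)_{jj}=[i=j],\qquad\sum_iL_i=\frac tq\Omega .
$$

Extend $B$ by $Bv_*=0$. Let $G_i$ be column $i$ of $G$, and let $I_V=I-v_*v_*^T$. Fix a small $\mu>0$. For $\eta>0$, put

$$
B_i=I+\mu\varphi_iB+\eta(G_iv_*^T+v_*G_i^T),\qquad H=\frac{\eta^2}{t^2}\mathbf 1\mathbf 1^T\otimes I_V+\sum_iL_i\otimes B_i .
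$$

For small $\mu$ and $\eta$, the last sum is positive definite on $\mathbf 1^\perp\otimes\mathbb R^{N+2}$. Hence $H\succeq0$, and its kernel is spanned by $z=\mathbf 1\otimes v_*$.

Let $M$ be the block diagonal part of $H$, with blocks $B_i+\eta^2I_V/t^2$, and put $K=M-H$. This is a $t$-view pencil satisfying Assumption 1, with $\lambda=1$ and $\mathcal S=\mathbf 1^\perp$.

Identify a point $(x,\xi)$ of the model space with the projection of $\mathbf 1\otimes x+\eta\xi$ onto $\mathcal X$ along $z$. Since $G\mathbf 1=0$ and the blocks of $\xi$ sum to zero, this projection is

$$
u=\mathbf 1\otimes x+\eta\xi+O(\eta^2)z .
$$

For two such vectors $u,u'$ and for $\gamma\in\mathcal S$, substitution gives, as $\eta\to0$,

$$
\begin{aligned}
\eta^{-2}u^THu'&\to x^Tx'+\xi^T\Big(\sum_iL_i\otimes(I+\mu\varphi_iB)\Big)\xi',\\
\eta^{-1}z^TD_\gamma Mu&\to(G\gamma)^Tx+(\gamma\otimes v_*)^T\xi,\\
u^TD_\gamma Mu'&\to\mu(\varphi^T\gamma)\,x^TBx'.
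\end{aligned}
$$

The matrix in the first line maps $\gamma\otimes v_*$ to $(t/q)\gamma\otimes v_*$. The limiting inner product is therefore one of those allowed in Step 3. In the coordinates $(x,\xi)$, the other two lines give

$$
\eta RD_\gamma z\to\psi(\gamma),\qquad\eta^2RD_\gamma u\to\big(\mu(\varphi^T\gamma)Bx,0\big).
$$

Also, $\eta D_\gamma u=\eta\,\gamma\otimes x+O(\eta^2)$, so $\eta Y_\gamma(x,\xi)\to(0,\gamma\otimes x)$. Finally, $D_\gamma z=\gamma\otimes v_*$, so $\hat{\mathcal D}_0$ is the space in (A8).

Rescale the inner product by $\eta^{-2}$, the map $\beta$ by $\eta/\mu$, and $Y$ by $\eta$, and take $w$ with the coordinates of the model vector $\hat w$. The data of the pencil then converge to (A8). By openness, they are regular for all sufficiently small $\eta>0$. Fix one such $\eta$.

If $n_i>N+2$, append coordinates on which $M=I$, $K=0$, and $w=0$. This leaves the recursion unchanged.

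**Step 5. Genericity.** Fix a vector $z$ with nonzero blocks. The matrices $H\succeq0$ with kernel $\operatorname{span}\{z\}$ form an open subset of the linear space $\{H=H^T:Hz=0\}$. Each gives a pencil by taking $M$ to be its block diagonal part and $K=M-H$.

The recursion uses only linear solves and orthogonal projections. Regularity is therefore the successive nonvanishing of finitely many determinants that are rational functions of $(H,w)$. A block diagonal change of variables carries the example of Step 4 to one with the given $z$. So none of these functions is identically zero, and almost every $(H,w)$ with this kernel is regular.

Every pencil satisfying Assumption 1 has $\lambda>0$, because $\operatorname{tr}(M^{-1}K)=0$ and $\lambda$ is simple. The map $(K,M)\mapsto(\lambda,M-K/\lambda)$ is thus a diffeomorphism onto the pairs $(\lambda,H)$ with $\lambda>0$ and $H$ as above for some $z$. Regularity does not depend on $\lambda$. Fubini's theorem, applied locally over $\lambda$ and the kernel line, shows that almost every $(K,M,w)$ is regular. Step 2 completes the proof. $\square$

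### Appendix A.3

**Proof of Theorem 2.** By (6), we may choose $\varepsilon_*$ so that $\varepsilon_{k+1}\le\vartheta\varepsilon_k$ for all $k$, where $\vartheta=(1+\chi^2)/2<1$. If an error vanishes, so do all later ones, and we need only consider nonzero errors. Put $\varepsilon_j=1$ for $j<0$.

The numbers $\sigma_k=\|Q_kP\|+\varepsilon_k$ are bounded and do not increase. Lemmas 1 and 2 give

$$
\|c_k\|\le C\sigma_k\varepsilon_k,\qquad\|g_k\|\le C\sigma_k\varepsilon_k^2 .
$$

Define

$$
h_k=\frac{c_k-c_{k+1}}{\sigma_k\varepsilon_k^2}\in\mathcal N .
$$

By (7), $Q_i(c_k-c_{k+1})=-Q_i(g_k-g_{k+1})$ for $i\ge k+2$. Hence

$$
\|h_k\|\le C/\varepsilon_k,\qquad\|Q_ih_k\|\le C\quad(i\ge k+2).\tag{A13}
$$

Next, write

$$
\bar e_{k+1}=Q_{k+1}(c_k-c_{k+1})+Q_{k+1}g_k+Q_{k+1}c_{k+1}.
$$

By (5) and (6), the last term has norm at most $(\chi^2+O(\varepsilon_{k+1}))\varepsilon_{k+1}$. Absorbing it on the left gives

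$$
\varepsilon_{k+1}\le C\sigma_k\varepsilon_k^2\big(1+\|Q_{k+1}h_k\|\big).\tag{A14}
$$

*The potential.* On $\mathcal N$, with adjoints taken in $\langle\cdot,\cdot\rangle$, define

$$
Z_k=I+\sum_{j=0}^{k-2}h_jh_j^*,\qquad\Delta_k=\sqrt{\det Z_k},\qquad\Gamma_k=PQ_k|_{\mathcal N}.
$$

Here $Z_k=I$ for $k\le1$. By (A13),

$$
\operatorname{tr}(Z_k^{1/2}\Gamma_kZ_k^{1/2})=\operatorname{tr}\Gamma_k+\sum_{j=0}^{k-2}\|Q_kh_j\|^2\le C(k+1).
$$

Since $\Gamma_k\succeq0$, it follows that

$$
\Gamma_k\preceq C(k+1)Z_k^{-1}.\tag{A15}
$$

The rank-one determinant formula gives $\Delta_{k+2}^2/\Delta_{k+1}^2=1+\langle h_k,Z_{k+1}^{-1}h_k\rangle$. Combining this with (A14) and (A15), we obtain

$$
\frac{\varepsilon_{k+1}}{\Delta_{k+2}}\le C\sqrt{k+1}\;\sigma_k\varepsilon_k\,\frac{\varepsilon_k}{\Delta_{k+1}}.\tag{A16}
$$

The difference $Z_k-Z_{k-i+1}$ has rank at most $i-1$. So the $i$th largest eigenvalue of $Z_k$ is at most $\|Z_{k-i+1}\|$. By (A13) and the geometric decrease of the errors,

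$$
\lambda_i(Z_k)\le C\varepsilon_{k-i-1}^{-2}\quad(1\le i\le q),\qquad\Delta_{k+1}\le\frac{C}{\varepsilon_{k-1}\cdots\varepsilon_{k-q}}.\tag{A17}
$$

*Proof of (9).* Iterate (A16), use $\sigma_j\le2$, and apply (A17). This gives

$$
\ln\varepsilon_k\le\sum_{i=0}^kb_i+\sum_{j=0}^{k-t}\ln\varepsilon_j,\qquad b_0=\ln(C\varepsilon_0),\quad b_i=\ln(C\sqrt i)\ \ (i\ge1).
$$

By (2), $m_k=1+\sum_{j=0}^{k-t}m_j$. Induction therefore yields $\ln\varepsilon_k\le\sum_{i=0}^km_{k-i}b_i$. Since $m_{k-i}\le C\tau_t^{-i}m_k$, the right side is at most $m_k(\ln\varepsilon_0+C)$. This proves (9).

*Proof of (10).* Now $\dim\mathcal N=2$. By (A17), $\varepsilon_k\le\varepsilon_{k-3}\le C\lambda_2(Z_k)^{-1/2}$. Together with (A15), this gives

$$
\sigma_k\le C\sqrt{k+1}\,\lambda_2(Z_k)^{-1/2}=C\sqrt{k+1}\,\frac{\lambda_1(Z_k)^{1/2}}{\Delta_k}\le\frac{C\sqrt{k+1}}{\varepsilon_{k-2}\Delta_k}.
$$

Put $\Phi_k=\varepsilon_k/(\varepsilon_{k-1}\Delta_{k+1})$, so that $\Phi_{-1}=1$ and $\Phi_0=\varepsilon_0$. Substituting the bound for $\sigma_k$ into (A16) gives

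$$
\Phi_{k+1}\le C(k+1)\,\Phi_k\Phi_{k-1}.
$$

Hence

$$
\ln\Phi_k\le F_{k+1}\ln\varepsilon_0+\sum_{i=1}^kF_{k+1-i}\ln(Ci)\le F_{k+1}(\ln\varepsilon_0+C).
$$

Finally, (A17) gives $\varepsilon_k\varepsilon_{k-2}\le C\Phi_k$. Since $\varepsilon_k\le\varepsilon_{k-2}$, this proves (10). $\square$
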